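# How Much Variance Can Depth Put on One Degree?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a wide network's variance can be steered onto polynomials of one degree $k$ by tuning its depth and initialization? Which depth does best? Yang and Salman explored these questions numerically for $k\le 8$. We answer them for infinitely wide MLPs with Gaussian initialization in high input dimension.

If the layers satisfy a uniform $x\log x$ condition on their Hermite coefficients, the conjugate kernel (CK) gives degree $k$ a share of $O(1/k)$ at every depth. The condition is sharp on the logarithmic scale. If we only require each layer to be within $\varepsilon$ of linear, the best share tends to exactly $k^{-k/(k-1)}$ as $\varepsilon\to0$. Yet for small fixed $\varepsilon$ it is $k^{-1+\Theta(\varepsilon/\log(1/\varepsilon))}$, up to constant factors.

For relu, the best share over all depths and layerwise variances is $\Theta(k^{-2})$ for the CK and $\Theta(k^{-1})$ for the neural tangent kernel (NTK). Without biases, the optimal depth is $\Theta(\sqrt k)$ for relu. It is $\Theta(\log k)$ for erf and tanh in the chaotic phase at odd $k$.

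## 1 Introduction

Yang and Salman (2019) proposed to measure how well a wide network suits degree $k$ targets by its *fractional variance*, the share of the kernel's trace that lies in the degree $k$ eigenspace. Their computations show that this share first rises and then falls with depth, that the peak comes later for larger $k$, and that the NTK tends to beat the CK at high degree.

How high can the peak be? There is no obstruction if activations are unrestricted, since a single layer with the $k$th Hermite polynomial puts everything on degree $k$. The question is whether many ordinary layers, each tuned separately, can imitate that one layer. Results on eigenvalue decay do not settle this, because they fix the network before sending $k\to\infty$. Here the network is chosen after $k$.

**Our Contributions.** We bound the fractional variance uniformly in depth and give matching constructions.

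- Under a uniform summability condition on the layers, the CK's share is $O(1/k)$. An example shows that this fails just outside the condition (Section 3).
- For nearly linear layers with otherwise arbitrary activations, we find the CK's exact optimum in the continuous-depth limit. Any fixed amount of nonlinearity per layer beats this optimum by a power of $k$, and we determine the gain in the exponent up to constants (Section 4).
- For the two activations studied by Yang and Salman, and for tanh, we find the height and location of the peak (Section 5).

| Activation | Best CK share | Best NTK share | Optimal depth without biases |
|---|---|---|---|
| relu | $\Theta(k^{-2})$ | $\Theta(k^{-1})$ | $\Theta(\sqrt k)$ |
| erf, tanh (chaotic phase, odd $k$) | $\Theta(k^{-1})$ | $\Theta(k^{-1})$ | $\log k/\log\chi+O(1)$ |

Here $\chi$ is the limiting growth factor per layer of the squared gradient. Tuning each layer's variances separately (within a bounded range for erf and tanh) improves these shares by at most a constant factor.

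The proofs read the CK as the generating function of a branching process, as in Liang and Tran-Bach (2020). Their common idea is that each layer nearly preserves the measure giving weight $1/j$ to degree $j$. Appendix A discusses earlier work, and Appendices B and C contain the proofs.

## 2 Neural Kernels and Fractional Variance

**Kernels.** Inputs lie on $\{\pm1\}^d$, and $t=\langle x,y\rangle/d$. An MLP has $L$ hidden layers. Each layer has its own variances $\sigma_{w,l}^2>0$ and $\sigma_{b,l}^2\ge0$, and its own activation $\phi_l$. Activations are nonconstant and locally absolutely continuous, with $\phi_l,\phi_l'$ square integrable under Gaussians.

Write $\mathrm V_\phi(\Sigma)(x,y)=\mathbb E\,\phi(u(x))\phi(u(y))$ for $u\sim\mathcal N(0,\Sigma)$. The CK $\Sigma^L$ and the NTK $\Theta^L$ are given by $\Sigma^0=\Theta^0=\sigma_{w,0}^2t+\sigma_{b,0}^2$ and
$$\Sigma^l=\sigma_{w,l}^2\mathrm V_{\phi_l}(\Sigma^{l-1})+\sigma_{b,l}^2,\qquad \Theta^l=\Sigma^l+\sigma_{w,l}^2\mathrm V_{\phi_l'}(\Sigma^{l-1})\,\Theta^{l-1}.$$

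Put $q_l=\Sigma^l(1)$. The *Hermite coefficients* $a_j$ of layer $l$ are those of $z\mapsto\phi_l(\sqrt{q_{l-1}}\,z)$ in the orthonormal Hermite basis $(\mathrm h_j)$. By Mehler's formula,
$$\Sigma^l/q_l=F_l:=f_l\circ\cdots\circ f_0 .$$
Each $f_l$ is a probability generating function (pgf), and $f_0$ is affine. For $l,j\ge1$, the coefficient $[t^j]f_l$ is proportional to $a_j^2$. The NTK recursion becomes $\Theta^l/q_l=F_l+f_l'(F_{l-1})\Theta^{l-1}/q_{l-1}$, so
$$\Theta^L/q_L=\sum_{l=0}^L F_l\cdot\Psi_l'(F_l),\qquad \Psi_l:=f_L\circ\cdots\circ f_{l+1}.\tag{1}$$

**Fractional variance.** A kernel $\Phi(t)$ has a single eigenvalue $\mu_k$ on the degree $k$ parities. Its fractional variance is $v_k^{(d)}=\binom dk\mu_k/\Phi(1)$. Yang and Salman show that, as $d\to\infty$, this converges to
$$v_k=[t^k]\Phi/\Phi(1).$$
We state our theorems for these limits, written $v_k^{\rm CK}$ and $v_k^{\rm NTK}$. The next result transfers bounds to finite dimension, uniformly over networks.

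**Proposition 2.1.** *For every CK or NTK and all $1\le k\le d/4$,*
$$\Big(1-\frac{k^2}{2d}\Big)v_k\ \le\ v_k^{(d)}\ \le\ 3\max_{k\le r\le6k}v_r+3e^{-k/12}.$$

**Definition 2.2.** The *profile* of a layer with $a_1\ne0$ is the function
$$n\mapsto a_1^{-2}\sum_{j>n}ja_j^2,\qquad n\ge1.$$
Its *nonlinearity* is the value of the profile at $n=1$. This equals $\operatorname{Var}\phi'(\xi)/(\mathbb E\phi'(\xi))^2$, where $\xi\sim\mathcal N(0,q)$ is the preactivation.

Relu has nonlinearity $1$ and profile $O(n^{-1/2})$ for every $q$. A smooth activation has profile at most $q\,\mathbb E\phi''(\xi)^2/\big(n(\mathbb E\phi'(\xi))^2\big)$.

## 3 No Depth Beats $1/k$ Under a Summable Profile

**Theorem 3.1.**

*(a) Let $\eta(n)$ decrease to $0$. There is $C=C(\eta)$ such that every MLP whose layers all have profile at most $\eta$ satisfies, for all $k\ge1$,*
$$v_k^{\rm CK}\le\frac{1-v_0^{\rm CK}}{k}\exp\Big(C\sum_{n\le k}\frac{\eta(n)}n\Big).$$

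*(b) For every $\kappa>0$, the quantity $k\,v_k^{\rm CK}$ is unbounded over $k$ and over MLPs whose layers all have profile at most $\kappa/\log(en)$.*

So the envelope $\kappa(\log en)^{-\beta}$ forces an $O(1/k)$ bound exactly when $\beta>1$. For one layer, summability of its profile against $1/n$ is the Kesten–Stigum condition $\sum_j a_j^2\,j\log j<\infty$.

Part (a) gives a form of simplicity bias that survives in deep chaotic networks. Such networks can move their variance to very high degree, but they must spread it out when they do. The degrees in $(k,(1+\theta)k]$ together receive only $O(\theta)$.

## 4 Nearly Linear Layers Can Beat $1/k$ by a Power

Suppose now that each layer is close to linear, with no restriction on the frequencies in its nonlinear part. Let $V_k(\varepsilon)$ be the supremum of $v_k^{\rm CK}$ over MLPs of all depths whose layers have nonlinearity at most $\varepsilon$.

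**Theorem 4.1.**

*(a) For every $k\ge2$, $\ \lim_{\varepsilon\to0}V_k(\varepsilon)=k^{-k/(k-1)}$.*

*(b) There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $k\ge1$,*
$$\tfrac13\,k^{-1+c\varepsilon/\log(1/\varepsilon)}\le V_k(\varepsilon)\le 2\,k^{-1+C\varepsilon/\log(1/\varepsilon)}.$$

In the limit (a), a maximum principle keeps $kv_k$ below $1$. Discrete layers violate this principle slightly, and a run of identical layers can multiply $kv_k$ by about $1+\varepsilon/2$. Repeating this at widely separated frequencies gives the lower bound in (b). The upper bound shows that, up to constants in the exponent, no schedule compounds the gain faster.

## 5 The Optimal Depth for Relu, Erf and Tanh

The NTK needs a stronger hypothesis than Theorem 3.1 (see Remark C.2).

**Definition 5.1.** A layer is *$K$-regular* if its activation is a leaky relu $\max(z,az)$ with $0\le a<1$, or if
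$$\sum_{j\ge2}j^3a_j^2\le K\min\Big\{a_1^2,\ \sum_{j\ge2}a_j^2\Big\}.$$

All layers of an erf or tanh network are $K$-regular, with $K$ depending only on an upper bound for the weight and bias variances (Lemma B.3).

**Theorem 5.2.** *Every MLP with $K$-regular layers satisfies*
$$v_k^{\rm CK},\ v_k^{\rm NTK}\le C(K)/k\qquad(k\ge1).$$
*If all activations are relu or leaky relu, then $v_k^{\rm CK}\le C/k^2$ and $v_k^{\rm NTK}\le C/k$ with an absolute constant, for all depths and all layerwise variances.*

Depth alone attains these orders.

**Theorem 5.3.** *Use the same activation and $\sigma_w$ in every layer, and no biases. The following hold for all sufficiently large $k$, with constants depending only on the activation and $\sigma_w$.*

*(a) For relu, $\max_Lv_k^{\rm CK}\asymp k^{-2}$ and $\max_Lv_k^{\rm NTK}\asymp k^{-1}$. For either kernel, every maximizing depth is $\Theta(\sqrt k)$.*

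*(b) Let $\phi$ be erf or tanh, with $\sigma_w\phi'(0)>1$, and let $k$ be odd. Both maxima are $\Theta(1/k)$, and every maximizing depth is $\log k/\log\chi+O(1)$. Here $\chi=\sigma_w^2\,\mathbb E\phi'(\sqrt{q_*}z)^2>1$, with $z\sim\mathcal N(0,1)$ and $q_*=\lim q_l$.*

*The same statements hold for $v_k^{(d)}$, uniformly in $d\ge k^2$.*

After optimal tuning, the NTK's advantage over the CK is thus a factor of order $k$ for relu. For erf it is at most a constant. Yang and Salman saw a much stronger depth effect for erf than for relu at degrees up to $8$. At fixed $\sigma_w$ in the chaotic phase, that comparison reverses for large $k$.

## 6 Conclusion

For standard activations, depth determines where the spectrum sits but cannot concentrate it on one degree. We have found the best possible share, the depth that attains it, and how irregular layers escape the bound. These results concern fractional variance at infinite width, and we make no claim about test error. The leading constant in the exponent of Theorem 4.1(b) remains open.

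## A Related Works

**Neural kernels.** Daniely et al. (2016) developed the Hermite description of a layer. Simon et al. (2022) showed that unrestricted activations realize general dot product kernels with one hidden layer. Liang and Tran-Bach (2020) introduced the branching interpretation and applied the Kesten–Stigum theorem to rescaled kernels.

Bietti and Bach (2021) determine spectral tails at fixed depth. Murray et al. (2022) give recursions for the NTK coefficients, decay rates for one hidden layer, and upper bounds for deeper networks in a special setting. Di Lillo et al. (2024) track moments of the spectral distribution as depth grows. Our bounds concern a single degree and hold uniformly over depths and layerwise choices.

**Branching processes.** Local estimates for a fixed offspring law are classical: see Kesten et al. (1966), Dubuc and Seneta (1976), and Fleischmann and Wachtel (2005). The CK half of Theorem 5.3(b) is close to these supercritical results. The scale $L^2$ behind Theorem 5.3(a) appears in Slack's (1968) distributional limit for infinite variance, which does not control individual probabilities. Xia and Zhang (2026) prove a local limit theorem in varying environments. Theorem 3.1 is instead a nonasymptotic inequality, needing neither a second moment nor any growth condition on the products of the means. Goryainov (1993) gives conditions on the first few coefficients of pgfs embeddable in homogeneous continuous time. Theorem 4.1(a) treats every coefficient and allows time dependence.

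**Borrowed ideas.** Discarding extinct lineages is standard (Fleischmann and Siegmund-Schultze, 1977). The measure $1/j$ is suggested by Lamperti's representation of a continuous-time branching process as a time-changed random walk. Compounding small gains at separated frequencies is modeled on Littlewood's (1938) bounded univalent function whose coefficients are not $O(1/k)$.

## B Basic Properties of Reduced Layers

The positive constants $c,C$ may change from line to line. They depend only on the parameters allowed in the statement being proved.

For a nonconstant pgf $f$ and $s\in(0,1]$, define the *reduced layer*
$$f^{[s]}(t)=\frac{f(1-s+st)-f(1-s)}{1-f(1-s)}.$$
It is the pgf $g$ of a variable $Y\ge1$. For any such $g$, write
$$p_y=\Pr(Y=y),\quad \rho=1-p_1,\quad m=\mathbb EY,\quad \tau_i=\Pr(Y>i),\quad P(j,k)=[t^k]g^j .$$
Thus $P(j,k)=\Pr(S_j=k)$, where $S_j$ is a sum of $j$ independent copies of $Y$. A composition of reduced layers describes a nondecreasing population in which the outermost layer reproduces first.

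**Lemma B.1.** *Let $s_l=1-F_l(0)$, $g_l=f_l^{[s_{l-1}]}$ and $G_l=g_l\circ\cdots\circ g_1$. Then $F_l=1-s_l+s_lG_l$. If a layer has profile at most $\eta$, each of its reductions satisfies*
$$\mathbb E[Y;Y>n]\le\eta(n)p_1\qquad(n\ge1).\tag{2}$$
*In particular, $m-1\le\eta(1)$ and $p_1\ge1/(1+\eta(1))$.*

*Proof.* The first claim follows by induction from $G_0(t)=t$. For the second, differentiate $f^{[s]}$. Up to a factor independent of $y$,
$$yp_y=\sum_j j\,([t^j]f)\Pr(\mathrm{Bin}(j-1,s)=y-1).$$
The right side is at least $[t^1]f$ when $y=1$. Its sum over $y>n$ is at most $\sum_{j>n}j[t^j]f$. ∎

Let $T(t)=(1-g(t))/(1-t)=1+\sum_{i\ge1}\tau_it^i$, and define
$$U(k)=\sum_{j\ge0}P(j,k),\qquad H(k)=\sum_{j\ge1}\frac kjP(j,k).$$
The events $\{S_j=k\}$ are disjoint, so $U\le1$. Set $U=0$ on negative integers. Taking coefficients in $1/(1-g)$, $tg'/(1-g)$ and $-\log(1-g)$ gives, for $k\ge1$,
$$U(k)=\sum_yp_yU(k-y)=1-\sum_{i=1}^k\tau_iU(k-i),\tag{3}$$
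$$H(k)=\sum_yyp_yU(k-y)=1-k[t^k]\log T.\tag{4}$$
Also $g(x)\le x(1-\rho/2)$ for $0\le x\le\frac12$. Hence any composition $G$ of reduced layers satisfies
$$G(\tfrac12)\le\tfrac12\exp\Big(-\tfrac12\sum_l\rho_l\Big).\tag{5}$$

**Lemma B.2.** *Suppose (2) holds with $\eta(n)\downarrow0$. Then $U(k)\ge c$ for all $k\ge0$, and for $k\ge1$,*
$$|U(k)-1/m|\le C\sum_{i\ge1}\tau_i\min(1,i/k)\le C\bar\eta(k),\qquad\bar\eta(k):=\frac1k\sum_{n\le k}\eta(n).$$

*Proof.* Let $\|\cdot\|$ denote the $\ell^1$ norm of Taylor coefficients. Since $p_1>0$ and $T(1)=m$, the function $T$ has no zero in the closed unit disc. Wiener's lemma then gives $\|1/T\|<\infty$. The laws satisfying (2) form a compact set in the norm $\sum y|p_y|$, and $p\mapsto1/T$ is continuous on it. So $\|1/T\|\le C$ uniformly.

Write $1/T=\sum e_it^i$ and put $r=e^{-1/k}$. The identity
$$\frac1{T(t)}-\frac1{T(rt)}=\frac{T(rt)-T(t)}{T(t)T(rt)}$$
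gives $\sum|e_i|(1-r^i)\le C\sum\tau_i(1-r^i)$. Since $1/m-U(k)=\sum_{i>k}e_i$, the first inequality follows. For the second, $\sum_i\tau_i\min(1,i/k)=k^{-1}\sum_{n=1}^k\mathbb E(Y-n)_+$.

Finally, $\bar\eta\to0$ gives $U(k)\ge c$ for large $k$, and $U(k)\ge p_1^k$ handles the remaining $k$. ∎

**Lemma B.3.** *Every reduction of a $K$-regular layer satisfies*
$$p_1\ge c,\qquad p_y\le C\rho\,y^{-5/2}\quad(y\ge2).\tag{R}$$
*For relu, moreover, $p_2\ge c\rho$. Erf and tanh layers with preactivation variance $q\le Q$ are $K(Q)$-regular and satisfy $a_3^2\ge c(Q)\sum_{j\ge2}a_j^2$.*

*Proof.* The nonlinearity is at most $\max(1,K)$, so $p_1\ge c$ by Lemma B.1.

For leaky relu, the arc-cosine formula gives $f''(t)\propto(1-t^2)^{-1/2}$. With $b=s/(2-s)$, therefore,
$$\frac{g''(t)}{g''(0)}=\frac1{\sqrt{(1-t)(1+bt)}}=\mathbb E\frac1{1-Xt}.$$
Here $X=A-b(1-A)$, and $A$ has the arcsine law on $[0,1]$. Since $|X|\le\max(A,1-A)$, we have $\mathbb E|X|^n\le2\binom{2n}n4^{-n}\le2/\sqrt{n+1}$. Thus $y(y-1)p_y\le4p_2/\sqrt{y-1}$, which proves both claims in this case.

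In the other case, put $D=1-f(1-s)$. Then
$$y(y-1)(y-2)p_y\le s^3f'''(1)/D,\qquad \rho\ge s^2\sum_{j\ge2}[t^j]f/D.$$
Hence $y(y-1)(y-2)p_y\le K\rho$. Together with $p_2\le\rho$, this gives (R).

For erf and tanh we have $a_2=0$ and
$$a_1^2=q(\mathbb E\phi'(\xi))^2,\qquad a_3^2=\frac{q^3}6(\mathbb E\phi'''(\xi))^2,\qquad\sum_{j\ge3}j^3a_j^2\le Cq^3\,\mathbb E\phi'''(\xi)^2.$$
Both $\mathbb E\phi'(\xi)$ and $\mathbb E\phi'''(\xi)=\mathbb E[\xi\phi''(\xi)]/q$ are continuous and nonzero on $(0,Q]$, with nonzero limits at $0$. As $\phi'''$ is bounded, the claims follow. ∎

Under (R) we have $\rho\le m-1\le C\rho$, and (2) holds with $\eta(n)=Cn^{-1/2}$.

**Lemma B.4.** *Under (R), uniformly in $\alpha\in[0,9/4]$ and $k\ge20$,*
$$\sum_{j\ge1}(k/j)^\alpha P(j,k)=m^{\alpha-1}+O(\rho k^{-1/4}).$$

*Proof.* Write $x^\alpha=m^\alpha+\alpha m^{\alpha-1}(x-m)+E(x)$ with $x=k/j$. The first two terms contribute
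$$m^\alpha U(k)+\alpha m^{\alpha-1}(H(k)-mU(k)).$$
Since $\tau_i\le C\rho i^{-3/2}$, Lemma B.2 gives $U(k)=1/m+O(\rho k^{-1/2})$. By (4), $H(k)-mU(k)=\sum_yyp_y(U(k-y)-U(k))$. Splitting this sum at $y=k/2$ shows that it is $O(\rho k^{-1/2})$. It remains to bound the contribution of $E$.

*Terms with $j\ge n:=\lceil k/2m\rceil$.* Here $x\in[1,2m]$, so $|E(x)|\le C|x-m|^{5/4}$. The events $\{S_j=k\}$ are disjoint, so these terms total at most
$$C\,\mathbb E\sup_{j\ge n}|S_j/j-m|^{5/4}\le C\,\mathbb E|S_n/n-m|^{5/4}\le Cn^{-1/4}\,\mathbb E|Y-m|^{5/4}\le C\rho k^{-1/4}.$$
The first step is Doob's inequality for the reverse martingale $S_j/j$. The second is the von Bahr–Esseen inequality: $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ for independent centered variables and $1\le p\le2$.

*Terms with $j<k/2m$.* The event that $S_j=k$ and some summand exceeds $k/10$ has probability at most $j\max_{y>k/10}p_y\le C\rho jk^{-5/2}$.

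Otherwise, the sum of the variables $Y_i\mathbf 1\{Y_i\le k/10\}$ exceeds its mean by at least $k/2$. Its variance is $V\le C\rho k^{3/2}$. Bennett's inequality says that a sum of independent centered variables, each at most $b$, reaches $u$ with probability at most $(eV/bu)^{u/b}$. Here this is at most $(C\rho k^{-1/2})^5$.

So $P(j,k)\le C\rho jk^{-5/2}$. Since $|E(x)|\le Cx^{9/4}$, these terms total at most $C\rho k^{-1/4}\sum_jj^{-5/4}$. ∎

The next lemma says that power laws pass through any number of regular layers with bounded loss.

**Lemma B.5.** *Let $G$ be any composition of layers satisfying (R) with common constants. Put $M=G'(1)$ and $R_\alpha(k)=\sum_{j\ge1}j^{-\alpha}[t^k]G^j$. There are $\delta\in(0,1/8]$ and $C,C_0$, depending only on those constants, such that for all $k\ge1$,*
$$R_\alpha(k)\le CM^{\alpha-1}k^{-\alpha}\quad(1-\delta\le\alpha\le\tfrac{17}8),\qquad R_0(k)\ge\frac1{2M}-\frac{C_0}k.$$

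*Proof.* Let $w_\alpha(j)=j^{-\alpha}(2-j^{-1/8})$ and $w_*(j)=1+j^{-1/8}$. Since $m^{1/8}-1\ge c\rho$, Lemma B.4 provides $k_0$ such that, for $k>k_0$ and $0\le\alpha\le17/8$,
$$\sum_jw_\alpha(j)P(j,k)\le m^{\alpha-1}w_\alpha(k),\qquad\sum_jw_*(j)P(j,k)\ge w_*(k)/m.\tag{6}$$
Since $\log M\le C\sum\rho_l$, (5) gives, for a small enough $\delta$,
$$R_\alpha(k)\le2^k\sum_{j\ge1}G(\tfrac12)^j\le2^kM^{-\delta}.$$

We prove by induction on the number of layers that
$$R_\alpha\le2^{k_0}k_0^3M^{\alpha-1}w_\alpha,\qquad R_0\ge\frac{w_*}{2M}-k_0w_1.$$
Both hold for $G(t)=t$. For $k\le k_0$, the first follows from the preceding display, and the second has a nonpositive right side. Replacing $G$ by $G\circ g$ replaces $R_\alpha(k)$ by $\sum_jR_\alpha(j)P(j,k)$. So (6) gives the inductive step for $k>k_0$. ∎

## C Omitted Proofs

### C.1 Finite Dimension

*Proof of Proposition 2.1.* Draw $r$ indices uniformly from $[d]$, and let $X_r$ count those drawn an odd number of times. Expanding $(\sum_i x_iy_i/d)^r$ gives
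$$v_k^{(d)}=\sum_{r\ge k}v_r\Pr(X_r=k).$$
The term $r=k$ yields the lower bound.

For the upper bound, let $b=\lfloor d/3\rfloor$. We may assume $k<b$, since otherwise $k\le3$ and the bound is trivial. Below $b$, the chain $X_r$ steps up with probability at least $2/3$. By comparison with the biased walk, it visits $k$ at most $3$ times in expectation before hitting $b$. For $r>6k$, Hoeffding's inequality bounds the probability of being at $k$ without having hit $b$ by $e^{-r/72}\le e^{-k/12}$.

Starting from $b$, reversibility bounds the probability of being at $k$ at any given time by $\binom dk/\binom db\le2^{k-b}\le2^{1-k/3}$. Add the three contributions and use $\sum v_r=1$. ∎

### C.2 The $1/k$ Law

The plan is to correct the measure $1/j$ by a slowly increasing factor, so that no layer can increase it.

*Proof of Theorem 3.1(a).* Fix a reduced layer and $k\ge2$, and put $\lambda=\sum_{i=1}^k\tau_i$. By (3) and (4),
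$$H(k)-1\le\sum_{y\le k}p_y\sum_{i=1}^{y-1}\big[U(k-y)-U(k-i)\big].$$
For $y\le k/2$, each bracket is at most $C\bar\eta(k)$ by Lemma B.2, so these terms total at most $C\bar\eta(k)\lambda$. For $y>k/2$, each bracket is at most $1-U(k-i)\le\lambda$, so these total at most $\eta(\lfloor k/2\rfloor)\lambda\le3\bar\eta(k)\lambda$.

By (3) and Lemma B.2, $1-U(k)\ge c\lambda$. Hence $H(k)-1\le C_1\bar\eta(k)(1-U(k))$. With $\theta_k=\min(1,C_1\bar\eta(k))$, this gives
$$(1-\theta_k)H(k)+\theta_kU(k)\le1.$$
The same inequality holds at $k=1$, where $H=U=p_1$.

Let $w(k)=\prod_{i=2}^k(i/(i-1))^{\theta_i}$. As $\theta_i$ is nonincreasing, for $j\le k$ we have
$$w(j)/w(k)\le(j/k)^{\theta_k}\le1-\theta_k+\theta_kj/k.$$
Therefore every reduced layer satisfies
$$\sum_j\frac{w(j)}jP(j,k)\le\frac{w(k)}k.$$
The point mass at $1$ is dominated by $w(j)/j$, so $[t^k]G_L\le w(k)/k$ for all $L$. Finally, $v_k^{\rm CK}=s_L[t^k]G_L$ and
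$$\log w(k)\le C\sum_{i\le k}\frac{\bar\eta(i)}i\le C\sum_{n\le k}\frac{\eta(n)}n.\qquad∎$$

### C.3 The Constructions

Take $\sigma_w=1$, $\sigma_b=0$ and the activation $\sqrt{1-\rho}\,z+\sqrt\rho\,\mathrm h_{N+1}(z)$. This layer preserves unit variance and has pgf
$$g(t)=(1-\rho)t+\rho t^{N+1}.\tag{7}$$
Its profile equals $(N+1)\rho/(1-\rho)$ up to $N$ and vanishes afterward.

**Lemma C.1.** *Let $0<\varepsilon\le1$, and let $n,n'$ be positive integers with $n'\ge101n/\varepsilon^2$. Use (7) with $N=n'-n$ and nonlinearity $\varepsilon$. Some number of copies of this layer takes population $n$ to $n'$ with probability at least $(1+\varepsilon/5)\,n/n'$.*

*Proof.* Take $I=\lceil\varepsilon^{-1}\log(10/\varepsilon)\rceil\le10/\varepsilon^2$ copies, so that $N\ge10nI$. Exactly one individual splits with probability
$$n\rho(1-\rho)^{nI-1}\sum_{i=0}^{I-1}(1-\rho)^{Ni}.$$
We have $n'\ge N+1$ and $1-\rho\ge e^{-\varepsilon/(N+1)}$. So this probability, multiplied by $n'/n$, is at least
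$$\frac{\varepsilon}{1-e^{-\varepsilon}}(1-e^{-\varepsilon I})e^{-\varepsilon/10}\ge\Big(1+\frac\varepsilon2\Big)\Big(1-\frac\varepsilon{10}\Big)^2\ge1+\frac\varepsilon5.\qquad∎$$

*Proof of Theorem 3.1(b).* We may assume $\kappa\le1$. Let $n_i=B^i(i!)^3$ and $\varepsilon_i=\kappa/\log(en_i)$. For a large enough integer $B$, we have $n_i/n_{i-1}=Bi^3\ge101/\varepsilon_i^2$ for all $i\ge1$.

Concatenate the stages $1=n_0\to\cdots\to n_r$ from Lemma C.1, placing the first stage at the output end. The profile in stage $i$ is at most $\varepsilon_i$ and vanishes from $n_i$ on, so it lies below the envelope. Also
$$n_rv_{n_r}^{\rm CK}\ge\prod_{i=1}^r(1+\varepsilon_i/5).$$
The product diverges because $\log n_i=O(i\log(i+1))$. ∎

**Remark C.2.** No positive envelope bounds $kv_k^{\rm NTK}$. For $k\ge2$, use $L$ copies of (7) with $N=k-1$ and $\rho=1/(kL)$. The profile is at most $2/L$ and vanishes from $k$ on. Term $l$ of (1) has $k$th coefficient at least
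$$k(L-l)\rho(1-\rho)^{kL}\ge(L-l)/(4L),$$
and its total mass is at most $e$. Hence $v_k^{\rm NTK}\ge1/(8e)$ for every $L\ge1$.

### C.4 Nearly Linear Layers

*Proof of Theorem 4.1(a).* Follow the reduced population $Z$ from the output layer inward, and let $u_j=j\Pr(Z=j)$ for $j\le k$. For a layer with $\rho>0$, put $\pi_i=p_{i+1}/\rho$. Then
$$P(j,j)=1-j\rho+O_k(\rho^2),\qquad P(i,j)=i\rho\,\pi_{j-i}+O_k(\rho^2)\quad(i<j).$$
Up to an error $O_k(\rho^2\|u\|_\infty)$, the layer therefore acts by running, for time $\rho$, the system
$$u_j'=j\Big(-u_j+\sum_{i<j}\pi_{j-i}u_i\Big).\tag{8}$$
The matrix of (8) has nonnegative off-diagonal entries and nonpositive row sums. Its flow thus preserves positivity and does not increase the sup norm. By (5), the discrete process has $\|u\|_\infty\le k2^ke^{-x/2}$ at elapsed time $x=\sum\rho_l$. As each $\rho_l\le\varepsilon$, the errors total $O_k(\varepsilon)$ at every depth.

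It remains to maximize $u_k$ under (8), starting from $(1,0,\dots,0)$. Let $x_j=\log j/(j-1)$, which decreases in $j$. We have $u_1=e^{-x}$. Induction on $j$ gives, for $x\le x_k$ and $2\le j\le k$,
$$u_j(x)\le\frac j{j-1}(e^{-x}-e^{-jx})\le e^{-x}.\tag{9}$$
The first inequality integrates $u_j'\le j(e^{-x}-u_j)$. The second is equivalent to $x\le x_j$.

For $j=k$, the middle expression increases on $[0,x_k]$ to $e^{-x_k}$. At time $x_k$ all coordinates are at most $e^{-x_k}$, and they remain so afterward. Thus $u_k\le e^{-x_k}=k^{-1/(k-1)}$ at all times.

Equality holds at time $x_k$ when $\pi_{k-1}\equiv1$. It is approached by $L$ copies of (7) with $N=k-1$ and $\rho=x_k/L$, as $L\to\infty$. ∎

*Proof of the lower bound in Theorem 4.1(b).* Let $B=\lceil101/\varepsilon^2\rceil$ and
$$\gamma=\frac{\log(1+\varepsilon/5)}{\log B}\ge\frac{c\varepsilon}{\log(1/\varepsilon)}.$$
If $k\ge B$, put $r=\lfloor\log_Bk\rfloor$ and apply Lemma C.1 along $1\to B\to\cdots\to B^{r-1}\to k$. This gives $kV_k(\varepsilon)\ge(1+\varepsilon/5)^r\ge\frac56k^\gamma$. If $k<B$, then $k^\gamma\le6/5$. In that case part (a) and monotonicity in $\varepsilon$ give $kV_k(\varepsilon)\ge1/2$, the case $k=1$ being trivial. ∎

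For the upper bound we trace degree $k$ back through the layers. Appreciable gain comes only from steps that roughly halve the degree. We show that when such steps are frequent, either later steps cancel the gain or the degree falls by a factor of at least $\varepsilon^{-1/2}$.

*Proof of the upper bound in Theorem 4.1(b).* Put $\Lambda=1/\log(1/\varepsilon)$ and $\gamma=A\varepsilon\Lambda$. The constants $C$ below are absolute. We choose $A$ large, and then $\varepsilon_0$ small. We prove by induction on $L$ that
$$k[t^k]G_L\le2k^\gamma\qquad(k\ge1)$$
for every composition of reduced layers with $m-1\le\varepsilon$. Fix $k\ge2$ and let $h=\lceil k/2\rceil$.

*Step 1: one layer.* Put $\lambda=\sum_{i=1}^k\tau_i\le\varepsilon$ and $b=k\tau_h\le2\lambda$. For $1\le j\le k$ we claim
$$|H(j)-1+j\tau_j|\le2\varepsilon\lambda,\tag{10}$$
$$H(j)\le1-j\tau_j+\varepsilon b+16\varepsilon\lambda(1-j/k)+2\varepsilon^2\lambda,\tag{11}$$
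$$1-\lambda\le U(j)\le1-\lambda j/(2k),\tag{12}$$
$$\sum_{i>h}\frac jiP(i,j)\le e^{-b/2}(1+2\varepsilon\lambda).\tag{13}$$

Expand $\log T$ in (4) in powers of $T-1$. Since $i\tau_i\le\lambda$ for $i\le k$, the $r$th term has absolute value $[t^j]\,tT'(T-1)^{r-1}\le\lambda^r$. This proves (10), and shows that the terms with $r\ge3$ total at most $2\varepsilon^2\lambda$.

If $j<3k/4$, the second term is at most $\lambda^2\le4\lambda^2(1-j/k)$. Otherwise, bound it by $j\sum_{j/2\le i<j}\tau_i\tau_{j-i}$. The indices $i\ge h$ contribute at most $b\lambda$. There are at most $k-j$ other indices, and for each of them both factors are at most $4\lambda/k$. This proves (11).

Estimate (12) follows from (3) and $\sum_{i=1}^j\tau_i\ge\lambda j/k$.

For (13), if $S_i=j\le k$ with $i>h$, every summand is at most $h$. So $P(i,j)=(1-\tau_h)^i\tilde P(i,j)$, where $\tilde P$ belongs to $Y$ conditioned on $Y\le h$. That law has smaller tails than $Y$. Applying (10) to it proves (13).

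*Step 2: a block of layers.* Define measures on $\{1,\dots,k\}$ by $\nu_l(j)=(k/j)[t^k]G_l^j$, and write $|\nu_l|$ for their total mass. Then $\nu_0$ is the point mass at $k$, and
$$\nu_l(i)=\sum_j\nu_{l-1}(j)\frac jiP_l(i,j),\qquad k[t^k]G_L=\sum_j\nu_l(j)\;j[t^j](g_L\circ\cdots\circ g_{l+1}).$$
If $\sum_{l\le L}\lambda_l<\Lambda$, then (10) gives $k[t^k]G_L=\nu_L(1)\le e^{2\varepsilon\Lambda}\le2$. This includes the base case $L=0$.

Otherwise, let $r$ be the first index with $\sum_{l\le r}\lambda_l\ge\Lambda$. This sum is at most $2\Lambda$. By the induction hypothesis, it suffices to find $1\le l\le r$ such that
$$\sum_j\nu_l(j)(j/k)^\gamma\le1.\tag{14}$$
Set
$$\beta=\sum_{l\le r}b_l\le4\Lambda,\qquad W_l=\sum_j\nu_l(j)\frac jk,\qquad\kappa_l=\sum_{n=1}^l\sum_j\nu_{n-1}(j)\,j\tau^{(n)}_j,$$
where $\tau^{(n)}$ refers to layer $n$. Note that $|\nu_l|=\sum_j\nu_{l-1}(j)H_l(j)$ and $W_l=\sum_j\nu_{l-1}(j)(j/k)U_l(j)$.

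For $l\le r$, (10) and (12) give $|\nu_l|\le1+C\varepsilon\Lambda$ and $W_l\ge1-2\Lambda$. In particular, $\sum_j\nu_l(j)(1-j/k)\le C\Lambda$. Summing (10) and (11) over layers now yields
$$1-\kappa_l-C\varepsilon\Lambda\le|\nu_l|\le1-\kappa_l+C\varepsilon(\beta+\Lambda^2).\tag{15}$$

*Step 3: the case $\beta\le\Lambda^2$.* By Cauchy–Schwarz, $\sum_j\nu_l(j)(j/k)^2\ge W_l^2/|\nu_l|\ge1/2$. So (12) gives $W_r\le1-\Lambda/4$. Using $x^\gamma\le1-\gamma+\gamma x$, the sum in (14) at $l=r$ is at most
$$1+C\varepsilon\Lambda^2-\gamma\Lambda/4\le1.$$

*Step 4: the case $\beta>\Lambda^2$.* If $|\nu_r|\le1$, then (14) holds at $l=r$. Otherwise (15) gives $\kappa_r\le C\varepsilon\beta$, and hence $|\nu_l|\ge1-C\varepsilon\Lambda$ for all $l\le r$.

Each $b_l\le2\varepsilon\le\beta/3$, so some $r'\ge1$ has $\sum_{l\le r'}b_l\in[\beta/3,2\beta/3]$. For $r'\le l\le r$, (13) gives $\nu_l\{j>h\}\le e^{-\beta/6}(1+C\varepsilon\Lambda)$. It follows that
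$$\nu_l\{j\le h\}\ge\beta/10.$$
Suppose that $\nu_l\{j<\sqrt\varepsilon k\}\le\beta/20$ for all these $l$. For $\sqrt\varepsilon k\le j\le h$ we have $j\tau_j^{(n)}\ge\sqrt\varepsilon\,b_n$. Summing over $r'<n\le r$ gives $\kappa_r\ge\sqrt\varepsilon\beta^2/60$. For small $\varepsilon$ this contradicts $\kappa_r\le C\varepsilon\beta$, because $\beta>\Lambda^2$.

So some $l\in[r',r]$ has $\nu_l\{j<\sqrt\varepsilon k\}>\beta/20$. On that set, $(j/k)^\gamma\le e^{-A\varepsilon/2}$. For this $l$, the sum in (14) is at most
$$1+C\varepsilon\beta-(1-e^{-A\varepsilon/2})\beta/20\le1.\qquad∎$$

### C.5 Regular Networks

*Proof of Theorem 5.2.* Write $M_l=G_l'(1)=F_l'(1)/s_l$. Lemmas B.3 and B.5 give
$$v_k^{\rm CK}\le Cs_LM_L^{\alpha-1}k^{-\alpha}\qquad(1-\delta\le\alpha\le17/8).\tag{16}$$
Taking $\alpha=1$ proves the general CK bound. Leaky relu satisfies $q\,\mathbb E\phi'(\xi)^2=\mathbb E\phi(\xi)^2$, so $f_l'(1)\le1$ for every choice of variances. Then $s_LM_L\le1$, and $\alpha=2$ gives $v_k^{\rm CK}\le C/k^2$.

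By (1), the normalized NTK is a mixture of the pgfs $N_l\circ F_l$, where
$$N_l(t)=t\Psi_l'(t)/\Psi_l'(1),$$
with weights $\omega_l$ proportional to $\Psi_l'(1)$. Let $\alpha=1\pm\delta$ and $\tilde M_l=\Psi_l'(1)/(1-\Psi_l(0))$. Applying (16) to $\Psi_l$ with exponent $\alpha+1$ gives
$$[t^j]N_l\le C\tilde M_l^{\alpha-1}j^{-\alpha}.$$
Now $j^{-\alpha}\asymp\Gamma(j+1-\alpha)/j!$. For $i\ge1$, the binomial series gives
$$\sum_{j\ge i}\frac{\Gamma(j+1-\alpha)}{j!}\Pr(\mathrm{Bin}(j,s)=i)=s^{\alpha-1}\frac{\Gamma(i+1-\alpha)}{i!}.$$
Hence $[t^i]N_l(1-s_l+s_lt)\le C(\tilde M_ls_l)^{\alpha-1}i^{-\alpha}$. Substitute $G_l$ for $t$ and apply Lemma B.5 again. With $D_l=\tilde M_lF_l'(1)$, we obtain
$$v_k^{\rm NTK}\le\frac Ck\sum_l\omega_l\min(D_l/k,\,k/D_l)^\delta\le\frac Ck.\tag{17}$$
∎

### C.6 The Optimal Depth

*Proof of Theorem 5.3.*

*Step 1: upper bounds.* For relu, every hidden layer has pgf
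$$f(t)=\big(\sqrt{1-t^2}+(\pi-\arccos t)t\big)/\pi.$$
It satisfies $f'(1)=1$ and $1-f(1-s)=s-c_*s^{3/2}(1+o(1))$, with $c_*=2\sqrt2/(3\pi)$. So $s_l\downarrow0$ and $s_l^{-1/2}-s_{l-1}^{-1/2}\to c_*/2$. Consequently,
$$M_l=1/s_l\asymp(l+1)^2,\qquad\rho_l\asymp m_l-1\asymp1/l,\qquad\omega_l=\frac1{L+1},\qquad D_l\asymp(L-l+1)^2.$$

For erf and tanh, let $V(q)=\sigma_w^2\,\mathbb E\phi(\sqrt qz)^2$. This map is increasing and bounded, and $V'(0)>1$. Strict concavity of $\phi$ on $(0,\infty)$ gives $qV'(q)<V(q)$. Thus $V$ has a unique positive fixed point $q_*$, with $V'(q_*)<1$, and $q_l\to q_*$ geometrically.

Here $s_l=1$, and $m_l$ is a smooth function of $q_{l-1}$. It therefore converges geometrically to $\chi$. We have $\chi>1$ because $a_0=0$ and $a_3\ne0$. Consequently,
$$M_l\asymp\chi^l,\qquad\rho_l\asymp1,\qquad D_l=M_L.$$

Put $\Delta=\min(M_L/k,k/M_L)^\delta$. Substituting these estimates into (16) and (17) gives
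$$v_k^{\rm NTK}\le\frac{C\Delta}k,\qquad v_k^{\rm CK}\le\begin{cases}C\Delta/k^2&\text{for relu},\\ C\Delta/k&\text{for erf and tanh}.\end{cases}\tag{18}$$
It suffices to find a depth attaining the claimed orders. Indeed, (18) then forces $M_L\asymp k$ at every maximizer, which is the assertion about depth.

*Step 2: degree $k$ is reached from boundedly many ancestors.* Fix $0<c_1<c_2:=1/(4C_0)$, and suppose $c_1k\le M_l\le c_2k$. We claim that there is a constant $J$ such that
$$[t^k]G_l^j\ge c/k\quad\text{for some }j\le J.\tag{19}$$
Lemma B.5 gives $\sum_j[t^k]G_l^j\ge C_0/k$, so we only need to discard large $j$.

Let $X$ have pgf $G_l$. Lemma B.5 with $\alpha=17/8$ gives $\mathbb E[X;X>BM_l]\le M_l/2$ for a constant $B$. Hence $\mathbb E\min(X,k)\ge ck$, and so $G_l(e^{-1/k})\le1-c$. The same lemma with $\alpha=1$ bounds the coefficients of $tG_l'$ by $C$. Therefore
$$k[t^k]G_l^j=j[t^k]\big(tG_l'\,G_l^{j-1}\big)\le Cj\sum_{i\le k}[t^i]G_l^{j-1}\le Cj(1-c)^{j-1}.$$
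For large $J$, the terms $j>J$ contribute at most $C_0/(2k)$. This proves (19). For erf and tanh, $G_l$ is odd, so $j$ is odd when $k$ is.

*Step 3: producing the ancestors.* Let $r=1$ for relu and $r=2$ otherwise. By Lemma B.3, each reduced layer has $p_{r+1}\ge c\rho$.

Consider consecutive layers whose $\rho$'s have sum at least $2J$ and at most a constant. Divide them into $J$ consecutive groups, each with sum at least $1$. Fix $i\le J+1$ with $i\equiv1\pmod r$. In each of the first $(i-1)/r$ groups, choose one layer at which one specified individual has $r+1$ children. Require every other reproduction to give one child.

Different choices of layers give disjoint events. Summing over them, the block takes population $1$ to $i$ with probability at least
$$c^J\prod_l(1-\rho_l)^{J+1}\ge c'>0.\tag{20}$$

*Step 4: erf and tanh.* Take the largest $l$ with $M_l\le c_2k$, and add a constant number of layers as in Step 3. Then (19) and (20) give $v_k^{\rm CK}\ge c/k$. The first term of (1) is $tF_L'(t)$, whose $k$th coefficient is at least $c$. The total mass of (1) is $O(\chi^L)=O(k)$. So $v_k^{\rm NTK}\ge c/k$.

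*Step 5: relu.* Choose $n\asymp\sqrt k$ with $M_{2n}\le c_2k$. Step 2 applies to all $l\in[n,2n]$ with a common $J$. Take $L=B'n$, where the integer constant $B'$ is large enough that Step 3 applies to each block
$$\tilde G_l=g_L\circ\cdots\circ g_{l+1},\qquad n\le l\le2n.$$
With $j$ from (19),
$$v_k^{\rm CK}\ge s_L\,([t^j]\tilde G_l)\,([t^k]G_l^j)\ge c/k^2.$$
Next, $\Psi_l(1-s_l+s_lt)=1-s_L+s_L\tilde G_l(t)$, so $\Psi_l'(F_l)=(s_L/s_l)\tilde G_l'(G_l)$. The $k$th coefficient of term $l$ in (1) is therefore at least
$$(1-s_l)\frac{s_L}{s_l}\,([t^{j+1}]\tilde G_l)\,([t^k]G_l^j)\ge\frac ck.$$
There are $n+1$ such terms, and (1) has total mass $L+1$. Thus $v_k^{\rm NTK}\ge c/k$.

*Step 6: finite dimension.* For $d\ge k^2$, Proposition 2.1 preserves the lower bounds up to a factor $1/2$. It preserves (18) up to a constant factor and an additive $3e^{-k/12}$, which is negligible for large $k$. Both the maximal values and the maximizing depths therefore have the stated orders. ∎
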